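# An Exponential Time-Space Tradeoff for Monotone Bounds on Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence diagrams (IDs) with perfect recall can be solved over a submodel-tree in time and memory exponential only in the submodel width. In probabilistic inference the corresponding memory cost is optional: a model with $n$ variables, domain size $m$ and treewidth $w$ can be evaluated in linear space and time $m^{O(w\log n)}$. We prove that IDs admit no such tradeoff for *monotone programs*, the branch-free programs built from arbitrary nondecreasing binary operations on real numbers. These include variable elimination, conditioning with a fixed caching rule, and weighted mini-buckets with fixed weights and cost shifts.

For absolute constants $c,C>0$ and all $w\ge C$, $n\ge Cw$ and $m\ge n^C$, we construct an ID of submodel width at most $w$ whose tables have at most 13 arguments. A monotone program with $m^{cw}$ registers needs $m^{cn}$ steps to bound its maximum expected utility from above within $1/2$ for all 0/1 utility tables. Up to constants in the exponents, it must spend either the memory of message passing or the time of exhaustive search. The bound uses no complexity assumption, applies to memory far larger than the input, and also holds for the exponentiated-utility bound.

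## Introduction

An influence diagram (ID) (Howard and Matheson 1981) describes a sequence of decisions under uncertainty by local probability and utility tables. Solving it means computing the maximum expected utility (MEU) available to the decision maker.

Exact methods eliminate variables along a constrained junction tree (Jensen, Jensen, and Dittmer 1994) or a finer structure (Pralet, Schiex, and Verfaillie 2006). Lee, Marinescu, and Dechter (2021) introduced the submodel-tree, whose clusters exchange conditional expected utilities. Their Theorem 2 bounds both time and space by an exponential in the submodel width. Because exact messages are often too large to store, they also give upper bounds that exponentiate the utilities and use only small tables. We ask whether a scheme that keeps only small tables can recover accuracy by spending more time.

For probabilistic inference it can. Hybrids of conditioning and elimination give a range of time-space tradeoffs (Dechter and El Fattah 2001). With $n$ variables, domain size $m$ and treewidth $w$, recursive conditioning and AND/OR search reach linear space in time $m^{O(w\log n)}$ (Darwiche 2001; Dechter and Mateescu 2007). They split the model at a balanced separator, which the temporal order of an ID may forbid. The P-hardness of Markov decision processes (Papadimitriou and Tsitsiklis 1987) suggests that this obstacle is real, but it gives no bound once the memory exceeds the input size.

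The closest unconditional results come from proof and circuit complexity. De Rezende, Nordström, and Vinyals (2016) used real communication protocols to prove exponential length-space tradeoffs for cutting planes, with space below the input size. Beame, Beck, and Impagliazzo (2012) and Beck, Nordström, and Tang (2013) treated space above the input size in resolution and polynomial calculus, obtaining quasi-polynomial penalties. For monotone circuits, de Rezende et al. (2025) and Göös et al. (2025) proved tradeoffs between size and *depth* above the input size. We know of no earlier exponential tradeoff for monotone computation with memory above the input size. This regime is the relevant one for factored IDs, whose messages are much larger than their tables.

**Contribution:** We construct perfect recall IDs with bounded-arity tables, submodel width at most $w$, and domain size $m$ at least a fixed power of $n$. On them, monotone programs with $m^{cw}$ registers need $m^{cn}$ steps to bound the MEU within $1/2$. Both exponents are optimal up to constant factors. The result survives if the utilities are first inspected, at no cost, to choose among $2^{m^{1/4}}$ valid bounding programs. It does not cover pruning or fully optimized cost shifts.

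The diagram encodes a game in which claims are tested at random points, as in Lund et al. (1992). Each claim is split into additive shares, as in private circuits (Ishai, Sahai, and Wagner 2003), and checked by flows on an expander (Urquhart 1987). The encoding of constraints as monotone inputs follows Raz and McKenzie (1999) and Göös and Pitassi (2014). Our analysis combines the lifting method of Garg et al. (2018) with a recursive subdivision of time, a device used by Beame, Beck, and Impagliazzo (2012).

## Background

### Influence Diagrams

An ID has chance variables with probability tables, decision variables, and utility functions $U_i$. Under perfect recall, a strategy $\mathbf\Delta$ chooses each decision as a function of all earlier observations and decisions. We consider three objectives:

$$
\mathrm{MEU}=\max_{\mathbf\Delta}\mathbb E\Big[\sum_i U_i\Big],\qquad
\mathrm{EXP}=\max_{\mathbf\Delta}\ln\mathbb E\big[e^{\sum_i U_i}\big],\qquad
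\mathrm{PROD}=\max_{\mathbf\Delta}\mathbb E\Big[\prod_i U_i\Big].
\tag{1}
$$

The second is the upper bound on the MEU given by Jensen's inequality, on which Lee, Marinescu, and Dechter (2021, Proposition 4) base their schemes. The third is the MEU for multiplicative utilities.

The submodel-tree removes decisions from last to first. The submodel of a decision contains the remaining utility functions and messages that it influences, with the variables relevant to their conditional expectation. It is replaced by a message on observed variables. The *submodel width* is the largest constrained induced width of a submodel, so it is less than the largest number of variables in one.

### Monotone Programs

Fix the graph and the probability tables. The entries of the utility tables form a read-only input.

**Definition 1.** A *monotone program* has $S$ real registers, initially zero, and a fixed sequence of $L$ instructions. Each instruction overwrites one register with a constant, an input entry, or $\varphi(s,t)$, where $s,t$ are register contents. The operation $\varphi$ may vary between instructions. On the arguments that occur, it must satisfy $\varphi(s,t)\le\varphi(s',t')$ whenever $s\le s'$ and $t\le t'$. We call $L$ the *length*.

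These are the monotone real circuits of Pudlák (1997) with a memory limit. They can add, maximize, minimize, multiply nonnegative numbers, and take exponentials, logarithms and positive powers. Anything computed from the probabilities alone is a free constant. The model therefore includes exact submodel message passing under perfect recall, AND/OR search with a fixed caching rule and no pruning, and weighted mini-buckets with fixed weights and cost shifts.

**Definition 2.** For an ID with domain sizes at most $m$, a *portfolio* for an objective $\Phi$ is a set of at most $2^{m^{1/4}}$ monotone programs. Each must output at least $\Phi$ on every input with entries in $\{0,1\}$. The portfolio is *accurate* if, on every such input, some member outputs at most $\Phi+1/2$.

A portfolio models a method that examines the utilities before choosing its orderings, partitions or weights, provided the choice can be described in $m^{1/4}$ bits.

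## A Time-Space Tradeoff for the MEU Task

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $w\ge C$, $n\ge Cw$ and $m\ge n^C$, some perfect recall ID with fixed probability tables has the following properties.*

1. *It has at most $n$ variables, each with at most $m$ values, and at most $n$ utility functions.*
2. *Every probability and utility table has at most 13 arguments, and the submodel width is at most $w$.*
3. *For each objective in Eq. (1), every accurate portfolio whose members use at most $m^{cw}$ registers has a member of length at least $m^{cn}$.*

This section constructs the diagram, and the next two prove the lower bound. Put

$$
r=\Big\lfloor \frac{w-2}{96}\Big\rfloor,\qquad k=8r,\qquad T=\Big\lfloor\frac{n}{6k+1}\Big\rfloor-1,\qquad K=\frac{rT}{14}.
$$

For large $C$ we have $r\ge11$, $T\ge42$, $r=\Omega(w)$ and $rT=\Omega(n)$. Let $\mathbb F$ be a field of prime order $q$, where $n^2\le q\le2n^2$.

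### The Outer Equations

Let $W=(qT)^{16}$. Take disjoint layers $\mathcal L_1,\dots,\mathcal L_{T+1}$, each a copy of $(\mathbb F\setminus\{0\})\times[W]$. Their elements are *points*, and the points of the first $T$ layers are *nodes*. Fix a root $v_*\in\mathcal L_1$.

For each $j\ne0$, a node $v\in\mathcal L_t$ receives a successor $v^j\in\mathcal L_{t+1}$ with first coordinate $j$. Put $v^0=v$. The *line* $\ell(v)=\{v^j:j\in\mathbb F\}$ has $q$ distinct points. The *overlap* of a set $\mathcal A$ of nodes is

$$
o(\mathcal A)=q|\mathcal A|-\Big|\bigcup_{v\in\mathcal A}\ell(v)\Big|.
$$

**Lemma 1 (Small Overlaps).** *The successors can be chosen so that $o(\mathcal A)\le\frac54(|\mathcal A|-1)$ whenever $v_*\in\mathcal A$ and $|\mathcal A|\le T$.*

*Proof.* Choose the second coordinates independently and uniformly. The claim holds for $\{v_*\}$, so let $|\mathcal A|=s+1$ with $s\ge1$. Place the nodes of $\mathcal A$ and reveal their successors one at a time. The overlap counts the reveals that hit a point already placed. There are at most $qT$ reveals, and each hits with conditional probability at most $qT/W$. Hence

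$$
\Pr[o(\mathcal A)>5s/4]\le (q^2T^2/W)^{5s/4}=(qT)^{-17.5s}.
$$

There are at most $(qT)^{17s}$ such sets, and $\sum_{s\ge1}(qT)^{-s/2}<1$. □

Fix such a choice. Give each node $v$ two unknowns $a_v,b_v\in\mathbb F$. The *outer equations* are

$$
\begin{aligned}
a_{v_*}-1&=0,\\
a_v+jb_v-a_{v^j}&=0 &&(v\in\mathcal L_t,\ t<T,\ j\ne0),\\
a_v&=0 &&(v\in\mathcal L_T).
\end{aligned}
\tag{2}
$$

**Example 1.** Suppose a player walks from the root, announcing $(a_v,b_v)$ at each node before a random successor is drawn. If $a_v\ne0$, at most one $j$ gives $a_v+jb_v=0$. A player who satisfies the first equation and every transition equation is therefore unlikely to satisfy the last one.

### The Local Checks

For all sufficiently large $k$, some 8-regular graph $\Gamma$ on $[k]$ has at least $|Z|$ edges leaving every vertex set $Z$ with $|Z|\le k/2$ (Bollobás 1988). Fix such a graph and orient its edges.

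Replace $a_v,b_v$ by *shares* $a_{v,i},b_{v,i}$ for $i\in[k]$. For each outer equation $e$ and each edge $h$ of $\Gamma$, add a *flow* $f_{e,h}$. Let $\mathcal V$ be the set of all shares and flows, which are unknowns over $\mathbb F$. Then $\nu=|\mathcal V|\le n^{O(1)}$.

Let $\chi_{e,i}$ be the left side of $e$ with each unknown replaced by its $i$-th share, keeping the constant $-1$ only when $i=1$. The *check* $(e,i)$ is the equation

$$
\sum_{h\text{ leaving }i}f_{e,h}-\sum_{h\text{ entering }i}f_{e,h}=\chi_{e,i}.
\tag{3}
$$

Its scope has at most 11 unknowns. Summing Eq. (3) over $i$ gives equation $e$ for the sums of the shares.

### The Diagram

The chance variables are $N_1,\dots,N_T$. Here $N_1=v_*$, and $N_{t+1}$ is a uniformly random successor of $N_t$. This walk selects outer equations $e_0,\dots,e_T$: the root equation, the equations of the traversed transitions, and the terminal equation of $N_T$.

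In stage $t\le T$, the decision maker observes $N_t$. She then chooses $A_{t,i},B_{t,i}$ for $i\in[k]$ and $F_{t-1,h}$ for each edge $h$. In stage $T+1$ she chooses the $F_{T,h}$. Every decision is a *label* in $[m]$. The decisions $A_{t,i},B_{t,i}$ label the shares of $N_t$, and the $F_{t,h}$ label the flows of $e_t$.

The input has a bit $\theta[\gamma,\xi]$ for every check $\gamma$ and every labeling $\xi$ of its scope. For $0\le t\le T$ and $i\in[k]$, let

$$
U_{t,i}=\theta[(e_t,i),\xi],
$$

where $\xi$ consists of the labels chosen for that scope. This table has at most two chance arguments and 11 decision arguments. We set its entries for impossible transitions to zero. There are $\bar U=k(T+1)\le n$ utility functions.

Each stage has at most $6k+1$ variables, so there are at most $n$ in total. The layers have at most $m$ points when $C$ is large. By backward induction, the submodel of a stage-$t$ decision involves only stages $t-1$ and $t$ and the variable $N_{t+1}$. Its width is thus at most $12k+2\le w$. This proves parts 1 and 2 of Theorem 1.

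### Two Families of Utility Tables

Let $\mathcal X=[m]^{\mathcal V}$ be the set of labelings, and let $\mathcal Y=\mathbb F^{\mathcal V\times[m]}$ be the set of *decoders*. For $y\in\mathcal Y$ and $\xi\in[m]^J$, define $y(\xi)\in\mathbb F^J$ by $y(\xi)_u=y(u,\xi_u)$. Each $x\in\mathcal X$ and each $y\in\mathcal Y$ defines an input:

- $\theta^x[\gamma,\xi]=1$ exactly when $\xi$ is the restriction of $x$ to the scope of $\gamma$.
- $\theta^y[\gamma,\xi]=1$ exactly when $y(\xi)$ satisfies $\gamma$.

**Proposition 1.** *For each objective $\Phi$ in Eq. (1) and all $x,y$, we have $\Phi(\theta^x)>\Phi(\theta^y)+1/2$.*

*Proof.* On $\theta^x$, choosing the labels prescribed by $x$ makes every utility equal to 1. So $\mathrm{MEU}=\mathrm{EXP}=\bar U$ and $\mathrm{PROD}=1$.

On $\theta^y$, fix any strategy. Let $a_t,b_t$ be the sums of the decoded shares chosen in stage $t$, and write $N_{t+1}=N_t^{j_t}$. If all utilities equal 1, then $a_1=1$, $a_{t+1}=a_t+j_tb_t$ and $a_T=0$. Some $t$ then has $a_t\ne0$ and $a_t+j_tb_t=0$. Since $j_t$ is drawn after $a_t,b_t$ are fixed, this has probability at most $(T-1)/(q-1)\le1/n$. Therefore

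$$
\mathrm{MEU}\le\bar U-1+\tfrac1n,\qquad
\mathrm{EXP}\le\bar U+\ln\big(\tfrac1n+\tfrac1e\big),\qquad
\mathrm{PROD}\le\tfrac1n .
$$

All three gaps exceed $1/2$ for $n\ge5$. □

## Local Consistency of the Checks

The checks have no common solution. We show that an adversary can conceal this while up to $K$ unknowns are fixed, even if an opponent chooses some of the values.

### Answering Queries to the Outer Equations

The following is a closure argument of the kind used for expanders by Alekhnovich and Razborov (2001).

**Lemma 2 (Outer Strategy).** *There is a strategy that answers up to $T/7$ adaptive queries to nodes $v$ with pairs $(a_v,b_v)$, so that every outer equation whose nodes have all been queried holds.*

*Proof.* All node sets $\mathcal A,\mathcal A'$ below contain $v_*$ and have size at most $T$. By Lemma 1,

$$
\psi(\mathcal A):=\tfrac32(|\mathcal A|-1)-o(\mathcal A)\ge\tfrac14(|\mathcal A|-1).
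$$

Call $\mathcal A$ *closed* if every proper superset has larger $\psi$. We maintain a closed set $\mathcal A$ and values on the points of its lines, such that for each $v\in\mathcal A$ the value at $v^j$ has the form $a_v+jb_v$. Initially $\mathcal A=\{v_*\}$, which is closed, and all values on its line are 1.

On query $v$, let $\mathcal A'$ be a largest minimizer of $\psi$ among the supersets of $\mathcal A\cup\{v\}$. It is closed, and $\psi(\mathcal A')\le\psi(\mathcal A)+3/2$. After $p\le T/7$ queries the set therefore has at most $6p+1<T$ nodes. In particular, the minimization is always over a nonempty family.

We next extend the values to $\mathcal A'$. Let $\mathcal B\subseteq\mathcal A'\setminus\mathcal A$ be nonempty, and suppose every line of $\mathcal B$ shares at least three points with other lines of $\mathcal A\cup\mathcal B$. A shared point on $s$ lines of $\mathcal B$ contributes $s$ to $o(\mathcal A\cup\mathcal B)-o(\mathcal A)$ if it lies on a line of $\mathcal A$. Otherwise it contributes $s-1\ge s/2$. The overlap thus grows by at least $3|\mathcal B|/2$, contradicting closedness.

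So every such $\mathcal B$ has a line with at most two shared points. Removing these lines one by one and reversing the order, we can add the new lines so that each has at most two points already valued. Interpolate an affine function on each, using the zero function if no prescribed value is nonzero. Answer the query with the coefficients on $\ell(v)$.

The root and transition equations hold among nodes of the maintained set. Every line with a nonzero function is joined to the root line by a chain of intersecting lines of that set. The nodes of intersecting lines lie in equal or adjacent layers, and the set has fewer than $T$ nodes. Hence its nodes in $\mathcal L_T$ receive the zero function, and the terminal equations hold. □

### Positions

For $Q\subseteq\mathcal V$, let $Q_e=\{h:f_{e,h}\in Q\}$. A component of $\Gamma-Q_e$ is *large* if it has more than $k/2$ vertices. The check $(e,i)$ is *enclosed* by $Q$ if $i$ is not in a large component. Enlarging $Q$ can only enclose more checks.

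If $|Q_e|<k/2$, a large component exists. Otherwise, summing the expansion bound over all components would give $2|Q_e|\ge k$. Applying expansion to the complement of the large component gives

$$
|Q_e|<k/2\quad\Longrightarrow\quad Q\text{ encloses at most }|Q_e|\text{ checks of }e.
\tag{4}
$$

The *load* of a node $v$ in $Q$ is the number of elements of $Q$ that are shares of $v$ or flows of equations mentioning $v$. Each element contributes to at most two loads.

**Definition 3.** Consider a set $I\subseteq\mathcal V$ with $|I|\le K$, an assignment $\rho\in\mathbb F^I$, and a play of the strategy of Lemma 2 in which exactly the nodes of load greater than $r$ in $I$ have been queried.

For $Q\supseteq I$, a *$Q$-witness* is an extension $z\in\mathbb F^{\mathcal V}$ of $\rho$ that satisfies every check enclosed by $Q$, and in which the shares of each queried node sum to its answer. These data form a *position* if an $I$-witness exists. A *later* position extends $I$, $\rho$ and the play.

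For $|J|\le r$, an assignment $\zeta\in\mathbb F^J$ is *permitted* if it is the restriction of an $(I\cup J)$-witness.

At most $2K/r=T/7$ nodes are queried, as Lemma 2 requires. Taking $I=\emptyset$ gives a position. An assignment permitted in a later position is also permitted in an earlier one.

**Proposition 2.** *Every position has the following properties.*

1. *If $|I\cup J|\le K$, there is a later position with domain $I\cup J$.*
2. *If in addition $|J|\le r$ and $\zeta\in\mathbb F^J$ is permitted, the later position can be given the assignment $\rho\cup\zeta$.*
3. *For every $J$ with $|J|\le2r$, an $(I\cup J)$-witness exists.*

All three parts follow from one lemma.

**Lemma 3 (Repair).** *Let $z$ be a $Q$-witness, where $|Q\setminus I|\le r$, and let $Q'\supseteq Q$. Suppose the play is continued, within its limit, so that every unqueried node has load at most $3r$ in $Q'$. Then $z$ can be changed outside $Q$ to match all answers and satisfy all checks enclosed by $Q'$.*

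*Proof.* A newly queried node $v$ has load at most $2r<k/2$ in $Q$. By Eq. (4), there are at most $2r$ indices $i$ for which $a_{v,i}$ or $b_{v,i}$ lies in $Q$ or occurs in a check enclosed by $Q$. Adjust the two shares at another index to match the answer. Do this for every newly queried node. The checks enclosed by $Q$ still hold.

Now treat each equation $e$ separately. If $\Gamma-Q_e$ has no large component, all checks of $e$ already hold. Otherwise all violations lie in its large component $Z$. Changing the flows on a spanning tree of $Z$ changes the left sides of Eq. (3) by any desired vector supported on $Z$ with sum zero.

If some check of $e$ is not enclosed by $Q'$, its vertex lies in $Z$, and we move the entire discrepancy there. Otherwise $|Q'_e|\ge k/2>3r$, so all nodes of $e$ have been queried. By Lemma 2, equation $e$ holds for the sums of the shares. The total discrepancy is then zero and can be removed. □

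*Proof of Proposition 2.* For parts 1 and 2, query the new nodes of load greater than $r$ in $Q'=I\cup J$. For part 1, apply Lemma 3 with $Q=I$ and restrict the result to $Q'$. For part 2, apply it with $Q=Q'$ to a witness for $\zeta$. For part 3, apply it with $Q=I$, $Q'=I\cup J$ and no new queries. □

## Evaluating the Diagram with Few Registers

A *value* $g$ is the content of a register at a given time, regarded as a function of the input. Write $g(x)=g(\theta^x)$ and $g(y)=g(\theta^y)$. We say that $g$ *separates* $(x,y)$ if $g(x)>g(y)$. If the result of a monotone operation separates a pair, so does one of its operands. The *density* of $Y\subseteq\mathcal Y$ is $|Y|/|\mathcal Y|$.

Put $H=\lfloor m^{r/10}\rfloor$, $R=\lfloor T/42\rfloor$ and $d=\lceil2m^{1/4}\rceil$. Since $\nu,q,K\le n^{O(1)}$, a large enough $C$ ensures

$$
m\ge2^{20},\qquad m^{1/3}\ge2\nu qd,\qquad m^{1/4}\ge3K\log_2m+2.
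\tag{5}
$$

**Proposition 3.** *Let $Y_0\subseteq\mathcal Y$ have density at least $2^{-m^{1/4}}$. If the output of a monotone program with at most $H$ registers separates every pair in $\mathcal X\times Y_0$, then its length exceeds $H^R$.*

We will repeatedly shorten an interval of the computation by a factor $H$, fixing $O(r)$ unknowns per round on average. The following lemmas prepare one round.

### Spread Sets

A nonempty set $X\subseteq\mathcal X$ is *$(I,\lambda)$-spread* if its members agree on $I$ and

$$
\Pr_{x\in X}[x_J=\xi]\le m^{-\lambda|J|}\qquad\text{for all }J\subseteq\mathcal V\setminus I,\ \xi\in[m]^J.
$$

A subset containing at least half of such a set is $(I,\lambda-1/6)$-spread. The next two lemmas are versions of density restoration (Göös, Pitassi, and Watson 2017) and of the full range lemma (Garg et al. 2018; Lovett et al. 2022). We include proofs.

**Lemma 4 (Restoration).** *If the members of a nonempty set $X$ agree on $I$, then for some $J\subseteq\mathcal V\setminus I$ and $\xi$, the set $\{x\in X:x_J=\xi\}$ is $(I\cup J,\lambda)$-spread and has size at least $m^{-\lambda|J|}|X|$.*

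*Proof.* Take a maximal $J$ for which some $\xi$ meets the size bound. The empty set qualifies, and a failure of spreadness would enlarge $J$. □

**Lemma 5 (Full Range).** *If $X$ is $(I,1/3)$-spread and $Y$ has density greater than $2^{-d}$, then for some $x\in X$ the vectors $y(x)$, $y\in Y$, take every possible value on $\mathcal V\setminus I$.*

*Proof.* Suppose every $x$ misses some value $\zeta^x$. Choose $y\in\mathcal Y$ uniformly, and color the cells of $\mathcal V\times[m]$ independently and uniformly with $d$ colors. Let $Z_s$ be $(qd)^{\nu-|I|}$ times the fraction of $x\in X$ for which every cell $(u,x_u)$, $u\notin I$, has color $s$ and satisfies $y(u,x_u)=\zeta^x_u$. Then $\mathbb EZ_s=1$, and by Eq. (5),

$$
\mathbb EZ_s^2\le\sum_{J\subseteq\mathcal V\setminus I}(qd)^{|J|}\Pr_{x,x'\in X}[x_J=x'_J]\le(1+qd\,m^{-1/3})^\nu<2.
$$

Cauchy–Schwarz gives $\Pr[Z_s=0]\le1/2$. Fix a coloring for which the conditional probabilities of $Z_s=0$ average at most $1/2$ over $s$. Given the coloring, the $Z_s$ depend on disjoint cells and are independent. By the AM–GM inequality, they all vanish with probability at most $2^{-d}$. But they all vanish for every $y\in Y$, a contradiction. □

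### States and Tame Values

**Definition 4.** A *state* is a position together with nonempty sets $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$, such that the members of $X$ agree on $I$ and $y(x)_I=\rho$ throughout $X\times Y$. It is *$\lambda$-spread* if $X$ is $(I,\lambda)$-spread. It is *dense* if $Y$ has density at least $2^{-m^{1/4}}m^{-3K}$. Its *cost* is

$$
|I|+4\log_m\frac{m^{\nu-|I|}}{|X|},
$$

which is at least $|I|$. A *refinement* is a state with the same or a later position and with subsets of $X$ and $Y$.

By Eq. (5), half of the set $Y$ of a dense state still has density greater than $2^{-d}$.

**Definition 5.** A value $g$ is *tame* in a state if every $x\in X$ has a set $J$, $|J|\le r$, such that $g(x)\le g(y)$ for all $y\in Y$ with $y(x)_J$ permitted.

Tameness is preserved by refinement. Constants are tame. An input bit $\theta[\gamma,\xi]$ is also tame, with $J$ the scope of $\gamma$. Indeed, this $J$ encloses $\gamma$, so permitted assignments satisfy $\gamma$, whereas the bit separates $(x,y)$ only if $y(x)$ violates $\gamma$. Thus a program that loads its entire input into memory still holds only tame values.

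**Lemma 6 (Two Tame Values).** *In a $1/3$-spread state where $Y$ has density greater than $2^{-d}$, for any two tame values there is a pair in $X\times Y$ that neither separates.*

*Proof.* Take $x$ from Lemma 5, and let $J_1,J_2$ be its sets for the two values. Proposition 2(3) gives an $(I\cup J_1\cup J_2)$-witness $z$. Its restrictions to $J_1$ and $J_2$ are permitted. Choose $y\in Y$ with $y(x)=z$. □

**Lemma 7 (Selection).** *Consider a dense $3/4$-spread state of cost at most $K-2r$, and a list $g_1,g_2,\dots$ of at most $H^2$ values, one of which separates all its pairs. For some $l$, there is a $1/2$-spread refinement in which $g_l$ separates all pairs and $g_1,\dots,g_{l-1}$ are tame. The cost grows by at most $2r$, and $Y$ shrinks by a factor of at most $m^{3r}$.*

*Proof.* Start with $X'=X$ and $Y'=Y$, and process the values in order. Let $g$ be the current one.

A *piece of type $(J,\xi)$*, where $J\cap I=\emptyset$ and $|J|\le r$, is an $(I\cup J,1/2)$-spread set $P\subseteq X'$ on which $x_J=\xi$ and

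$$
|P|\ge m^{-r/4-|J|}|X|.
\tag{6}
$$

Call $x\in X'$ *covered* if, for some $J$, a piece $P$ of type $(J,x_J)$ has $\min_Pg\ge g(x)$.

Fewer than $m^{-r/4}|X|$ elements are uncovered. Otherwise, Lemma 4 with $\lambda=1/2$ gives an $(I\cup J,1/2)$-spread set $P$ of uncovered elements with

$$
m^{-r/4-|J|/2}|X|\le|P|\le m^{-3|J|/4}|X|.
$$

The upper bound comes from the spreadness of $X$. It follows that $|J|\le r$, so $P$ is a piece. An element minimizing $g$ on $P$ is then covered, a contradiction.

For each type that has a piece, choose a piece $P_{J,\xi}$ maximizing $\min_Pg$, and call that maximum $t_{J,\xi}$. For every permitted $\zeta\in\mathbb F^J$, put

$$
Y_{J,\xi,\zeta}=\{y\in Y':y(\xi)=\zeta,\ g(y)<t_{J,\xi}\}.
$$

Suppose one of these sets has size at least $m^{-3r}|Y|$. Then we stop, taking $P_{J,\xi}\times Y_{J,\xi,\zeta}$ and the position supplied by Proposition 2(2). The value $g$ separates all pairs of this state. By Eq. (6), the cost grows by at most $|J|+r\le2r$.

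Otherwise, delete the uncovered elements from $X'$ and all the sets $Y_{J,\xi,\zeta}$ from $Y'$. This makes $g$ tame. Indeed, if $x$ is covered using $J$, and a surviving $y$ has $y(x)_J$ permitted, then $g(y)\ge t_{J,x_J}\ge g(x)$. There are at most $(\nu mq+1)^r\le m^{2r}$ triples $(J,\xi,\zeta)$, so at most $m^{-r}|Y|$ decoders are deleted.

Since $H^2m^{-r/4}\le1/2$, at least half of $X$ and half of $Y$ always survive. If we never stopped, every listed value would be tame on the survivors. Lemma 6 would then contradict the assumption that one of them separates all pairs. □

**Lemma 8 (Respreading).** *A dense $1/2$-spread state of cost at most $K-1$ has a $3/4$-spread refinement whose cost is larger by at most 1. If the refinement adds the set $J$ to $I$, then $Y$ shrinks by a factor of at most $m^{2|J|}$.*

*Proof.* While at least half of $X$ remains, apply Lemma 4 with $\lambda=3/4$ to the remainder and remove the resulting part. Each part has its own $(J,\xi)$, is $(I\cup J,3/4)$-spread, and has size at least $m^{-3|J|/4}|X|/2$. Passing to a part raises the cost by at most $4\log_m2\le1$. In particular, $|I\cup J|\le K$. The union $X^+$ of the parts contains at least half of $X$, so it is $(I,1/3)$-spread.

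Obtain $Y^+$ from $Y$ by deleting all sets of the form $\{y\in Y:y(\xi)=\zeta\}$, with $\xi\in[m]^J$ and $J\ne\emptyset$, that have size less than $m^{-2|J|}|Y|$. The deleted fraction is at most $\sum_{s\ge1}(\nu q/m)^s\le1/2$.

Apply Lemma 5 to $X^+$ and $Y^+$, and let the resulting $x$ lie in the part with data $(J,\xi)$. Proposition 2(1) gives a later position with some assignment $\zeta$ on $J$. Some $y\in Y^+$ has $y(\xi)=\zeta$. Hence $\{y\in Y:y(\xi)=\zeta\}$ has size at least $m^{-2|J|}|Y|$. This set, the chosen part and the later position form the refinement. □

### Subdividing the Computation

*Proof of Proposition 3.* Suppose $L\le H^R$. We maintain a $3/4$-spread state and times $\tau_0<\tau_1$ such that:

- every register after $\tau_0$ instructions is tame;
- some register after $\tau_1$ instructions separates all pairs of the state.

Initially, take the empty position, $X=\mathcal X$, $Y=Y_0$, $\tau_0=0$ and $\tau_1=L$. The cost is zero.

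In one round, divide $[\tau_0,\tau_1]$ into at most $H$ intervals of positive integer length at most $\lceil(\tau_1-\tau_0)/H\rceil$. List the register values at their right endpoints in chronological order. There are at most $H^2$ of them. Lemma 7 selects one that separates all pairs of a refinement. In that refinement, all registers at the preceding endpoint are tame. Keep the interval between these two endpoints, and apply Lemma 8 to restore $3/4$-spreadness.

A round adds at most $2r+1\le3r$ to the cost. Since $3rR\le K$, the cost hypotheses hold for $R$ rounds. Over these rounds, Lemma 7 shrinks $Y$ by a total factor of at most $m^{3rR}\le m^K$, and Lemma 8 by at most $m^{2K}$. So every state is dense.

After $R$ rounds, $\tau_1=\tau_0+1$. The separating register holds an unchanged value, a constant, an input bit, or the result of a monotone operation on two tame values. Each case contradicts Lemma 6. □

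*Proof of Theorem 1.* Only part 3 remains. Fix an accurate portfolio for $\Phi$. For every $y$, some member outputs at most $\Phi(\theta^y)+1/2$ on $\theta^y$. The same member outputs at least $\Phi(\theta^x)$ on every $\theta^x$. By Proposition 1, it separates $(x,y)$ for all $x$.

By the pigeonhole principle, one member does this for a set of decoders of density at least $2^{-m^{1/4}}$. For a small enough absolute constant $c$, we have $m^{cw}\le H$ and $m^{cn}\le H^R$. Proposition 3 completes the proof. □

## Tightness and Consequences

**Tightness.** Both standard exact methods for our diagram are monotone programs. Backward message passing uses $m^{O(w)}$ registers and $n\,m^{O(w)}$ instructions. Depth-first evaluation of the decision tree uses $O(n)$ registers and $m^{O(n)}$ instructions. Theorem 1 matches the memory exponent of the first and the time exponent of the second, up to constant factors. Raising the memory from $O(n)$ to $m^{cw}$ therefore improves the time exponent by at most a constant factor.

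**Larger errors.** For PROD, the allowed error is already half the range of the objective. For additive utilities, the bound weakens gradually as the allowed error grows.

**Corollary 1.** *Let $E\ge1$ be an integer with $n'=\lfloor n/(2E)\rfloor\ge Cw$. Theorem 1 holds for the MEU with allowed error $E$ in place of $1/2$ and length $m^{cn'}$ in place of $m^{cn}$.*

*Proof.* Place $2E$ independent copies of the diagram for $n'$ in sequence, and give them the same input. The argument of Proposition 1 applies to each copy, so the MEU gap is at least $2E(1-1/n')>E$. Apply the pigeonhole principle and Proposition 3 as before. □

**Memory above the input size.** The input has at most $nm^{13}\le m^{14}$ entries, whatever the value of $w$. This gives a consequence for monotone computation in general.

**Corollary 2.** *There is an $\varepsilon>0$ such that, for every constant $b$, some family of monotone Boolean functions on $M$ bits has polynomial-size monotone circuits, but requires length $\exp(M^\varepsilon)$ from monotone programs with $M^b$ registers.*

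*Proof.* Take $C$ to be an integer, $m=n^C$, and a constant $w\ge\max(C,14b/c)$. Pad the input to $M=m^{14}$ bits. The predicate $\mathrm{MEU}=\bar U$ has monotone circuits of size $n\,m^{O(w)}$, obtained by backward induction with OR over decisions and AND over successors and utilities. It separates every pair in $\mathcal X\times\mathcal Y$. Proposition 3 gives length at least $m^{cn}\ge\exp(M^{1/(14C)})$ for large $n$. □

## Conclusion

For monotone programs and sufficiently large domains, the exponential memory of submodel-tree message passing cannot be traded for a moderate increase in time. Reducing its exponent by a large enough constant factor forces time exponential in the number of variables, both for the MEU and for the exponentiated-utility bound. Submodel width differs in this respect from the treewidth of a probabilistic model, where linear space costs only a logarithmic factor in the time exponent.

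The result is asymptotic, and we have not optimized its constants. Some restriction on the algorithm is unavoidable at present: for constant $w$ our diagrams are solvable in polynomial time, so the same bound for programs with negation would separate logarithmic space from polynomial time. It remains open whether the bound extends to branch-and-bound pruning or fully optimized cost shifts, to constant domain sizes with bounded arity, or to additive errors proportional to $n$.
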